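# Tight approximations of affinely adjustable robust counterparts beyond ellipsoidal uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Affinely Adjustable Robust Counterpart (AARC) of a linear program with uncertain recourse is NP-hard in general. Ben-Tal, Goryashko, Guslitzer and Nemirovski treated perturbation sets that are intersections of concentric ellipsoids. They showed how to find a robust solution that is as good as the best solution for the set enlarged by a moderate factor $\Omega$. We remove the ellipsoidal assumption. Our perturbation sets are origin-symmetric convex bodies in $\mathbf R^L$, and constraints are met up to a prescribed tolerance.

For the unit ball of any 2-uniformly smooth norm with constant $\sigma$, given only by a membership oracle, a randomized polynomial-time algorithm attains $\Omega=\sigma+\varepsilon$ in every dimension. This threshold is exact: for fixed $\sigma$, every fixed factor below $\sigma$ requires exponentially many oracle calls. We also obtain randomized algorithms with $\Omega=1+\sigma+\sqrt{2\ln K}+\varepsilon$ for an intersection of $K$ such sets, each with its own oracle, and with $\Omega=6\sigma L^{1/p-1/2}$ for $p$-uniformly smooth norms. For a symmetric slice of the hyperbolicity cone of an efficiently evaluable polynomial of degree $D$, we obtain $\Omega=1+\sqrt{2\ln D}+\varepsilon$ deterministically.

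**Key words.** Robust optimization – affine decision rules – uncertain recourse – $\mathcal S$-lemma – uniformly smooth norms – hyperbolic polynomials – oracle complexity

## 1. Introduction

**Linear programs with uncertain recourse.** Consider the program
$$\min_{u,v}\{c^Tu:\ U(\xi)u+V(\xi)v\le b(\xi)\},$$
whose data are affine in a perturbation $\xi\in\rho\mathcal X$. Here $\rho>0$ is the perturbation level, and $\mathcal X\subset\mathbf R^L$, $L\ge2$, is a convex body symmetric about the origin. The decision $u$ is taken in advance, while $v$ follows an affine rule $v=v^0+\sum_\ell\xi_\ell v^\ell$. In the variables $x=(u,v^0,\dots,v^L)$, the AARC introduced in [4] reads
$$\min_x\Big\{c^Tu:\ f_i(x,\xi)\equiv\alpha_i(x)+2\xi^T\beta_i(x)+\xi^T\Gamma_i(x)\xi\ge0\quad\forall\xi\in\rho\mathcal X,\ i=1,\dots,m\Big\},\tag{1}$$
with $\alpha_i,\beta_i,\Gamma_i$ affine in $x$. We denote this problem by AARC$(\rho)$. When $V$ depends on $\xi$, the matrices $\Gamma_i(x)$ may be indefinite, and one has to settle for an approximation.

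**Tight approximations.** Let $\mathcal X=\{\xi:\xi^TS_k\xi\le1,\ k\le K\}$ with $S_k\succeq0$. Theorem 4.3 of [4] gives a semidefinite program whose feasible set, projected on the $x$-space, lies between those of AARC$(\Omega\rho)$ and AARC$(\rho)$, where
$$\Omega=\sqrt{2\ln\Big(6\sum\nolimits_k\operatorname{Rank}S_k\Big)}.\tag{2}$$
To cover sets that have no explicit description, we use the algorithmic form of this guarantee. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $\|\cdot\|$ for the norm with unit ball $\mathcal X$.

**Definition.** *An algorithm solves the AARC with tightness factor $\Omega\ge1$ if, given the data, $r>0$ and $\delta\in(0,1)$, it returns a point $x$ such that*

- *$f_i(x,\xi)\ge-\delta$ for all $i$ and all $\xi\in\rho\mathcal X$;*
- *$c^Tu\le c^Tu^*+\delta$ for every $x^*$ that is feasible for* AARC$(\Omega\rho)$ *and has $|x^*|\le r$.*

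*If there is no such $x^*$, the algorithm may report this instead.*

**Smooth perturbation sets.** For a function $\phi$ put $\Delta_a\phi(\xi)=\phi(\xi+a)+\phi(\xi-a)-2\phi(\xi)$. Let $1\le p\le2$ and $\sigma\ge1$. As in [2], we call a seminorm $N$, and its unit ball, *$(p,\sigma)$-smooth* if
$$\Delta_aN^p(\xi)\le2\sigma^pN(a)^p\qquad\forall\xi,a.\tag{3}$$

*Example 1.1.* Ellipsoids and elliptic cylinders centered at the origin are $(2,1)$-smooth. For $q\ge2$, the $L_q$ and Schatten-$q$ norms are $(2,\sqrt{q-1})$-smooth [2]. Property (3) passes to subspaces, quotients and $\ell_p$-sums. Every norm is $(1,1)$-smooth.

**Earlier work.** The bound (2) comes from the approximate $\mathcal S$-lemma of [5], which builds on [16]. The ranks were later removed, giving $\Omega=O(\sqrt{\ln(2K)})$ [3, Appendix B]. This order cannot be improved for the semidefinite relaxation [16]. For homogeneous quadratic forms, logarithmic bounds are also known on ellitopes [12, Theorem 2.1] and on spectratopes [14, Proposition 2.1]. All these results need a description of the set by quadratic or matrix inequalities.

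The closest work on general bodies is that of Bhattiprolu, Lee and Naor [6]. For bodies with bounded type-2 constant, which include the $(2,\sigma)$-smooth ones, they reduce the maximization of quadratic forms to approximate separation for an auxiliary set of matrices. They build the separation oracle for several structured families of norms, and they show that bounded type-2 constant alone does not suffice. We know of no earlier dimension-free guarantee for all $(2,\sigma)$-smooth bodies, even for homogeneous forms.

**Results and organization.** We show that smoothness can replace the algebraic description altogether. Section 2 proves a local version of the $\mathcal S$-lemma. From it we derive polynomial-time algorithms with the following tightness factors.

| Symmetric perturbation set | Factor $\Omega$ | Algorithm | Theorem |
|---|---|---|---|
| $(2,\sigma)$-smooth, given by a membership oracle | $\sigma+\varepsilon$ | randomized | 3.1 |
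| Intersection of $K\ge2$ such sets, with an oracle for each | $1+\sigma+\sqrt{2\ln K}+\varepsilon$ | randomized | 4.2 |
| Hyperbolic of degree $D$, given by values of the polynomial | $1+\sqrt{2\ln D}+\varepsilon$ | deterministic | 4.3 |
| $(p,\sigma)$-smooth, given by a membership oracle | $6\sigma L^{1/p-1/2}$ | randomized | 4.4 |

The setting of [4] is the case $\sigma=1$ of the first two lines, and is also contained in the third with $D=2K$. The leading term $\sqrt{2\ln K}$ thus survives when the ellipsoids are replaced by arbitrary $(2,\sigma)$-smooth sets with $\sigma$ fixed. We claim no improvement of the known bounds for ellipsoids themselves. Also, unlike [4], we do not produce one semidefinite program in advance: the certificates of feasibility are generated during the computation.

Section 5 gives lower bounds in the oracle model. In particular, it shows that the factor $\sigma$ in the first line is exact. Two routine proofs are placed in the Appendix.

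Several ingredients are borrowed. Smooth substitutes for norms and maxima appear in [13, 17]. Steps guided by the Hessian of such a substitute are used in discrepancy theory [18]. The transfer of matrix inequalities to hyperbolic polynomials follows [11]. Lower bounds based on a hidden direction appear in [6, 7].

## 2. A local $\mathcal S$-lemma

**Model of computation.** We count oracle calls and operations on real numbers, including elementary functions and Gaussian samples. The set $\mathcal X$ has a membership oracle, and
$$B\subset\mathcal X\subset RB,$$
so that $\|\cdot\|\le|\cdot|$. A polynomial-time linear change of coordinates makes $R$ polynomial in $L$ [10, Section 4.6], and it preserves all our hypotheses. We absorb $\rho$ into the data and take $\rho=1$. Throughout, $\varepsilon\in(0,1)$.

*Efficient* means polynomial in:

- the dimensions of the problem, $R$, $1/\varepsilon$, and those of the given parameters $\sigma,\kappa,K,D$ that occur;
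- the logarithms of $r$, $1/\delta$, the magnitude of the data and, for randomized algorithms, the inverse failure probability.

A function is *computable* if its value at $\xi$ can be found efficiently, possibly with randomization, when polynomial dependence on $|\xi|$ and on the inverse accuracy is also allowed. Our algorithms use polynomially many values, so by a union bound we may assume that all of them have the requested accuracy.

**From the AARC to a single inequality.** An *$\Omega$-test* for $\mathcal X$ receives a quadratic function $f$ and a tolerance $\delta>0$. It either asserts, correctly, that $f\ge0$ on $\mathcal X$, or returns $\xi\in\Omega\mathcal X$ with $f(\xi)\le\delta$.

**Proposition 2.1.** *An efficient $\Omega$-test yields an efficient algorithm that solves the AARC with tightness factor $\Omega$.*

*Proof.* See the Appendix.

Let $\mathcal Z$ be a convex body with the origin in its interior, and let $\psi\in C^3(\mathbf R^L)$ satisfy
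$$\psi\ge0,\qquad\psi(0)=0,\qquad\psi\ge1\ \text{ on }\partial\mathcal Z.\tag{4}$$
Denote by $T_\xi$ the second-order Taylor polynomial of $\psi$ at $\xi$. Our tests rest on the following fact: a quadratic function that is positive on $\mathcal Z$ is nonnegative on one of the sets $\{T_\xi\le1\}$.

**Lemma 2.1.** *If a quadratic function $f$ is positive on $\mathcal Z$, then there are $\xi\in\mathcal Z$ and $\mu\in(0,f(0)]$ such that $f\ge\mu(1-T_\xi)$ on $\mathbf R^L$.*

*Proof.* Let $1/\mu$ be the maximum of $(1-\psi)/f$ on $\mathcal Z$. By (4), it is at least $1/f(0)$ and is attained at an interior point $\xi$. The function $f-\mu(1-\psi)$ has a local minimum equal to zero at $\xi$. Its second-order Taylor polynomial at $\xi$ is therefore nonnegative everywhere. Since $f$ is quadratic, this polynomial is $f-\mu(1-T_\xi)$. □

The inequality used only local optimality of $\xi$. For this reason the lemma can be made algorithmic.

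**Lemma 2.2.** *Assume in addition that $\psi$ is computable and that its first and third derivatives have norm at most $M$ on $\mathcal Z$, where $M\ge1$. Given a quadratic function $f$, $\delta>0$ and $\eta\in(0,\frac12]$, one can find either*

(a) *a point $\xi\in\mathcal Z$ with $f(\xi)\le\delta$; or*

(b) *a point $\xi\in\mathcal Z$, a number $0<\mu\le f(0)/(1-\eta)$ and a quadratic function $q$ such that, for all $\zeta\in\mathbf R^L$,*
$$f(\zeta)\ge\mu(1-q(\zeta)),\qquad 0\le q(\zeta)-T_\xi(\zeta)\le3\eta(1+|\zeta-\xi|^2).\tag{5}$$

*If $f(0)\le\delta$, the outcome is* (a). *The number of operations and evaluations of $\psi$, and the inverse accuracy of the evaluations, are polynomial in $L$, $M$, $1/\eta$ and $\ln(2+|f(0)|/\delta)$.*

*Proof.* If $f(0)\le\delta$, return $0$. Otherwise put $d=\eta/M$ and $\eta_0=\eta d^2/9$. We maintain $\xi\in\mathcal Z$ and $\mu>0$ with
$$f(\xi)\le\mu\,(1-\eta-\psi(\xi)),\tag{6}$$
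starting from $\xi=0$ and $\mu=f(0)/(1-\eta)$.

An iteration runs as follows. If $f(\xi)\le\delta$, we stop with (a). Otherwise (6) gives $\psi(\xi)<1-\eta$. By (4) and the gradient bound, $\xi+dB\subset\mathcal Z$.

Using finite differences inside this ball, compute a quadratic function $\widetilde T$ with
$$|\widetilde T(\zeta)-T_\xi(\zeta)|\le\eta_0(1+|\zeta-\xi|^2)\qquad\forall\zeta.$$
Differences with step $d'\le d/2$, formed from values of accuracy $\eta'$, give each Taylor coefficient with error $O(Md'+\eta'/d'^2)$. Hence inverse polynomial $d'$ and $\eta'$ suffice.

Set $q(\zeta)=\widetilde T(\zeta)+2\eta+\eta|\zeta-\xi|^2$. This function satisfies the second part of (5). By completing squares, check whether the first part holds, and if it does, stop with (b). If it does not, the same computation gives a point $\zeta$ where it fails. The quadratic function $w=f/\mu+\widetilde T-1+\eta$ then satisfies
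$$w(\xi)\le\eta_0,\qquad w(\zeta)<-\eta(1+t^2),\qquad t=|\zeta-\xi|.$$

We now find $\xi'\in\xi+dB$ with $w(\xi')\le\eta_0-\eta d^2$. If $t\le d$, take $\xi'=\zeta$. Otherwise let $\theta=d/t$ and $\xi_\pm=\xi\pm\theta(\zeta-\xi)$. Since $w$ is quadratic,
$$\tfrac{1+\theta}2\,w(\xi_+)+\tfrac{1-\theta}2\,w(\xi_-)=(1-\theta^2)w(\xi)+\theta^2w(\zeta)\le\eta_0-\eta d^2,$$
so one of $\xi_\pm$ will do.

By Taylor's formula, $|\psi(\xi')-\widetilde T(\xi')|\le Md^3/6+2\eta_0$. Therefore
$$f(\xi')/\mu-(1-\eta-\psi(\xi'))\le3\eta_0+\eta d^2/6-\eta d^2=-\eta d^2/2.$$
As $1-\eta-\psi(\xi')\le1$, relation (6) holds for $\xi'$ and $\mu'=(1-\eta d^2/2)\mu$. We continue with this pair.

Finally, (6) implies $f(\xi)\le\mu$. The process thus ends within $2+2M^2\eta^{-3}\ln(2f(0)/\delta)$ iterations. □

The functions we have in mind need not be three times differentiable. A slight Gaussian smoothing takes care of this.

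**Lemma 2.3.** *Let $\phi$ be even, convex and computable, with $\phi(0)=0$ and $\Delta_a\phi(\xi)\le2\kappa\|a\|^2$ for all $\xi,a$. Then $\nabla\phi$ is Lipschitz, and the almost everywhere defined Hessian $H$ satisfies $0\le a^THa\le2\kappa\|a\|^2$. For $\tau\in(0,1]$ and a standard Gaussian vector $G$, the function*
$$\phi_\tau(\xi)=\mathbf E\,\phi(\xi+\tau G)-\mathbf E\,\phi(\tau G)$$
*is infinitely differentiable and satisfies the same hypotheses as $\phi$. Moreover, $\phi_\tau\ge\phi-\kappa\tau^2L$, $|\nabla\phi_\tau(\xi)|\le2\kappa|\xi|$, and the third derivative of $\phi_\tau$ has norm at most $2\kappa/\tau$.*

*Proof.* See the Appendix.

## 3. Approximating the AARC in the case of a smooth perturbation set

The Taylor polynomials of a squared norm are homogeneous quadratic forms, and smoothness bounds them on $\mathcal X$. Lemma 2.2 therefore gives a test directly, and the linear terms in (1) cause no loss.

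**Theorem 3.1.** *Let $\mathcal X$ be $(2,\sigma)$-smooth and given by a membership oracle. Then an efficient randomized algorithm solves the AARC with tightness factor $\Omega=\sigma+\varepsilon$.*

*Proof.* The function $\phi=\|\cdot\|^2$ is computable by bisection, and it satisfies the hypotheses of Lemma 2.3 with $\kappa=\sigma^2$. By homogeneity, $y^T\nabla\phi(y)=2\phi(y)$ and $H(y)y=\nabla\phi(y)$ for almost all $y$. For these $y$ and all $z$,
$$\phi(y)+\nabla\phi(y)^T(z-y)+\tfrac12(z-y)^TH(y)(z-y)=\tfrac12z^TH(y)z\le\sigma^2\|z\|^2.\tag{7}$$

For small $\tau>0$, take
$$\mathcal Z=\Omega\mathcal X,\qquad\psi=\frac{\phi_\tau}{\Omega^2-\sigma^2\tau^2L}.$$
Lemma 2.3 gives (4). Since $\nabla\phi$ is Lipschitz, the gradient and Hessian of $\phi_\tau$ are the Gaussian averages of those of $\phi$. Substitute $y=\xi+\tau G$ and $z=\zeta+\tau G$ in (7) and take expectations. For all $\xi$ and all $\zeta\in\mathcal X$ we obtain
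$$T_\xi(\zeta)\le\frac{\sigma^2\,\mathbf E\|\zeta+\tau G\|^2}{\Omega^2-\sigma^2\tau^2L}\le\frac{\sigma^2(1+\tau\sqrt L)^2}{\Omega^2-\sigma^2\tau^2L}.$$
At $\tau=0$ the right-hand side equals $\sigma^2/\Omega^2$. Fix an inverse polynomial $\tau$ for which it is at most $\sigma/\Omega$. Lemma 2.3 then provides a polynomial bound $M$.

Given $f$ and $\delta$, apply Lemma 2.2 with
$$\eta=\frac{1-\sigma/\Omega}{3(1+4\Omega^2R^2)}.$$
Outcome (a) is a point of $\Omega\mathcal X$ at which $f\le\delta$. In outcome (b), every $\zeta\in\mathcal X$ has $|\zeta-\xi|\le2\Omega R$. Hence (5) gives $q(\zeta)\le1$, and then $f(\zeta)\ge0$. We have built an $\Omega$-test, and Proposition 2.1 completes the proof. □

*Remark 3.1.* In outcome (b), the set $\{q\le1\}$ is an ellipsoid containing $\mathcal X$, and $f\ge\mu(1-q)$ is the usual $\mathcal S$-lemma certificate on that ellipsoid. It matters that the ellipsoid depends on $f$. For example, the $\ell_4$-ball has $\sigma=\sqrt3$, yet no single ellipsoid approximates it within a factor smaller than $L^{1/4}$.

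## 4. Approximating the AARC in the case of a perturbation set with a potential

An intersection of smooth sets usually has corners. To treat such sets, we require smoothness only of an auxiliary function.

**Definition.** *A $\kappa$-potential of $\mathcal X$ is an even convex function $\psi$ on $\mathbf R^L$ such that*
$$\psi(0)=0,\qquad\psi\ge1\ \text{ on }\partial\mathcal X,\qquad\Delta_a\psi(\xi)\le2\kappa\|a\|^2\quad\forall\xi,a.$$

These conditions force $\kappa\ge1$.

**Theorem 4.1.** *If $\mathcal X$ has a computable $\kappa$-potential $\psi$, then an efficient randomized algorithm solves the AARC with tightness factor $1+\sqrt\kappa+\varepsilon$. The algorithm is deterministic if $\psi$ is deterministically computable and of class $C^3$, with a known polynomial bound on its third derivative.*

*Proof.* Replace $\psi$ by $\psi_\tau/(1-\kappa\tau^2L)$, with $\tau$ inverse polynomial. By Lemma 2.3, we obtain a $\kappa'$-potential with $\sqrt{\kappa'}\le\sqrt\kappa+\varepsilon/2$. Lemma 2.2 applies to it on $\mathcal Z=\mathcal X$ with polynomial $M$. Under the additional hypothesis this replacement is unnecessary, and we take $\kappa'=\kappa$.

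Put $s=\sqrt{\kappa'}+\varepsilon/2$, and choose an inverse polynomial $\eta\le\frac12$ such that
$$\frac{\kappa'+3\eta R^2}{(1-\eta)s^2}\le\frac{\sqrt{\kappa'}}s=1-\frac\varepsilon{2s}.\tag{8}$$

We construct a $(1+s)$-test. Let $\Gamma$ be the symmetric matrix of the quadratic part of $f$. We maintain a matrix $P$ and a number $\lambda$ with
$$P\succeq0,\qquad\Gamma+P\succeq0,\qquad\zeta^TP\zeta\le\lambda\quad\forall\zeta\in\mathcal X.\tag{9}$$
Initially $P=\|\Gamma\|_FI$ and $\lambda=R^2\|\Gamma\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

In each round, find $\bar\xi\in\mathcal X$ that minimizes the convex function $F(\zeta)=f(\zeta)+\zeta^TP\zeta$ over $\mathcal X$ within $\delta/2$. A membership oracle suffices for this [10, Section 4.3]. If $F(\bar\xi)\ge\lambda+\delta/2$, then $f\ge F-\lambda\ge0$ on $\mathcal X$, and we stop.

Otherwise, the quadratic function
$$g(\zeta)=f(\bar\xi+s\zeta)-\delta/2$$
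has $g(0)<\lambda$. Apply Lemma 2.2 to $g$ with tolerance $\delta/2$. Outcome (a) gives the point $\bar\xi+s\xi\in(1+s)\mathcal X$, at which $f\le\delta$, and we stop.

In outcome (b) we have $\mu\le\lambda/(1-\eta)$. Let $Q$ be the matrix of the quadratic part of $q$. Comparing quadratic parts in (5) gives
$$s^2\Gamma+\mu Q\succeq0,\qquad0\preceq\tfrac12\nabla^2\psi(\xi)\preceq Q\preceq\tfrac12\nabla^2\psi(\xi)+3\eta I.$$
In particular, $\zeta^TQ\zeta\le\kappa'+3\eta R^2$ on $\mathcal X$. By (8), the pair $P'=\mu Q/s^2$, $\lambda'=(1-\varepsilon/(2s))\lambda$ satisfies (9), and we start the next round with it.

Once $\lambda\le\delta/2$, any call of Lemma 2.2 has $g(0)\le\delta/2$ and ends with (a). Thus there are $O\big(s\varepsilon^{-1}\ln(2+R^2\|\Gamma\|_F/\delta)\big)$ rounds. The data stay bounded, since (9) implies $P\preceq\lambda I$. Proposition 2.1 now applies. □

It remains to construct potentials.

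**The case of an intersection of smooth sets.**

**Theorem 4.2.** *Let $\mathcal X=\{\xi:N_k(\xi)\le1,\ k=1,\dots,K\}$, $K\ge2$, where each $N_k$ is a $(2,\sigma)$-smooth seminorm whose unit ball has a membership oracle. Then an efficient randomized algorithm solves the AARC with tightness factor $1+\sigma+\sqrt{2\ln K}+\varepsilon$.*

*Proof.* Put $s=\sigma+\sqrt{2\ln K}$, $\omega=\sigma/s$ and $\theta=s\sqrt{2\ln K}$. Define
$$w_k=\min_{z\ge\omega}\Big(\frac{N_k^2}{2z}+\frac z2\Big),\qquad\Phi=\frac1\theta\ln\sum_{k=1}^Ke^{\theta w_k}.$$
Thus $w_k=N_k$ where $N_k\ge\omega$, and $w_k=N_k^2/(2\omega)+\omega/2$ elsewhere. Each $w_k$ is even, convex, at least $N_k$, and 1-Lipschitz with respect to $\|\cdot\|=\max_kN_k$. Using at $\xi\pm a$ the value of $z$ that is optimal at $\xi$, we get
$$\Delta_aw_k(\xi)\le\sigma^2\|a\|^2/\omega=\sigma s\|a\|^2.$$

Restrict all functions to a line with direction $a$, $\|a\|=1$. Then $w_k'$ is Lipschitz, $|w_k'|\le1$, and $w_k''\le\sigma s$ almost everywhere. Hence, almost everywhere on the line,
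$$0\le\Phi''\le\max_kw_k''+\theta\max_k(w_k')^2\le\sigma s+\theta=s^2.$$
Also $\Phi\ge\|\cdot\|$ and $\Phi(0)=\omega/2+(\ln K)/\theta=1/2$. Therefore $2\Phi-1$ is an $s^2$-potential. It is computable, since each $N_k(\xi)\in[0,|\xi|]$ can be found by bisection. Apply Theorem 4.1. □

**The case of a hyperbolic set.** Let $h(t,\xi)$ be a homogeneous polynomial of degree $D$ on $\mathbf R\times\mathbf R^L$ with $h(1,0)=1$. It is *hyperbolic* if, for every $\xi$, the roots $\lambda_1(\xi)\ge\dots\ge\lambda_D(\xi)$ of $h(\cdot,\xi)$ are real. The set
$$\mathcal X=\{\xi:\lambda_1(\xi)\le1\}\tag{10}$$
is a slice of the hyperbolicity cone of $h$, and it is convex [9]. For a bounded symmetric set of this form, the ellipsoid defined by the quadratic form $\sum_j\lambda_j(\xi)^2$ gives the tightness factor $\sqrt D$. We reduce this exponentially, using the following form of the Helton–Vinnikov theorem.

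**Lemma 4.1** (see [15]). *Let $g(t,y,z)$ be a homogeneous polynomial of degree $D$ with $g(1,0,0)=1$, such that $g(\cdot,y,z)$ has only real roots for all real $y,z$. Then $g(t,y,z)=\det(tI-yX-zY)$ for some real symmetric $D\times D$ matrices $X,Y$.*

**Theorem 4.3.** *Let the set* (10) *be bounded and symmetric, and let the hyperbolic polynomial $h$ be given by an evaluation oracle. Then an efficient deterministic algorithm solves the AARC with tightness factor $1+\sqrt{2\ln D}+\varepsilon$.*

*Proof.* By homogeneity and symmetry, $\lambda_1(\xi)=\|\xi\|=-\lambda_D(\xi)$. In particular, $D\ge2$. Put $\theta=2\ln D$ and
$$F(\xi)=\sum_{j=1}^D\cosh(\theta\lambda_j(\xi)),\qquad\psi=\frac{\ln(F/D)}{\ln D}.$$
The power sums of the roots are polynomials in $\xi$, and the resulting series for $F$ converges locally uniformly on $\mathbf C^L$. Hence $\psi$ is infinitely differentiable. It is even and vanishes at $0$. On $\partial\mathcal X$ we have $F\ge2\cosh\theta\ge D^2$, so $\psi\ge1$ there.

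Fix $\xi,a$ and apply Lemma 4.1 to $h(t,y\xi+za)$. With $A=\theta\operatorname{Diag}(X,-X)$ and $C=\theta\operatorname{Diag}(Y,-Y)$,
$$\varphi(z):=2F(\xi+za)=\operatorname{Tr}e^{A+zC}.$$
The eigenvalues of $Y$ are the $\lambda_j(a)$, so $C$ has spectral norm $\theta\|a\|$. The function $\ln\operatorname{Tr}\exp(\cdot)$ is convex on symmetric matrices, and therefore $\psi$ is convex.

By Duhamel's formula, $\varphi^{(j)}(0)$ is the average of
$$\operatorname{Tr}\big(e^{s_0A}Ce^{s_1A}\cdots Ce^{s_jA}\big)$$
over the simplex $\{s_i\ge0,\ \sum_i s_i=1\}$. Hölder's inequality for Schatten norms then gives $|\varphi^{(j)}(0)|\le(\theta\|a\|)^j\varphi(0)$. Consequently,
$$(\ln\varphi)''(0)\le\theta^2\|a\|^2,\qquad|(\ln\varphi)'''(0)|\le6\theta^3\|a\|^3.$$
The first bound shows that $\psi$ is a $(2\ln D)$-potential. By the second bound and polarization, its third derivative has norm $O(\ln^2D)$.

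Finally, $h(\cdot,\xi)$ can be interpolated from $D+1$ values. Sturm sequences and bisection then decide membership in $\mathcal X$ and compute $\psi(\xi)$ to any accuracy. The matrices $X,Y$ are needed only in the analysis. Apply the deterministic part of Theorem 4.1. □

*Example 4.1.* Let $\mathcal X$ be cut out by $K$ constraints $\xi^TS_k\xi\le1$, $S_k\succeq0$, and by $-I_n\preceq A(\xi)\preceq I_n$, with $A(\cdot)$ linear. Take
$$h(t,\xi)=\det\big(t^2I_n-A(\xi)^2\big)\prod_k(t^2-\xi^TS_k\xi).$$
The tightness factor is $1+\sqrt{2\ln(2K+2n)}+\varepsilon$, whatever the ranks of the $S_k$.

**The case of a general smoothness exponent.** Here we average the norm over the perturbation set itself. With $p=\sigma=1$, the next theorem covers every symmetric convex body.

**Theorem 4.4.** *Let $\mathcal X$ be $(p,\sigma)$-smooth, $1\le p\le2$, and given by a membership oracle. Then an efficient randomized algorithm solves the AARC with tightness factor $6\sigma L^{1/p-1/2}$.*

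*Proof.* Let $W$ be uniformly distributed in $\mathcal X$, and set $\phi(\xi)=\mathbf E\|\xi+W\|^p$. This function is even and convex. It is computable by almost uniform sampling from $\mathcal X$ [8].

Fix $\xi$ and $a$ with $\|a\|=1$. Condition on the line through $W$ parallel to $a$. Then $W$ is uniform on a chord $\{y+ta:0\le t\le\ell\}$. Put $g(t)=\|\xi+y+ta\|^p$. The conditional average $\ell^{-1}\int_0^\ell g(t+z)\,dz$ has a locally Lipschitz derivative, and its second derivative is $(g'(t+\ell)-g'(t))/\ell$ almost everywhere. With $t_0=t+\ell/2$, convexity and (3) give
$$g'(t+\ell)-g'(t)\le\frac2\ell\Big[g(t_0+\ell)+g(t_0-\ell)-g(t_0+\tfrac\ell2)-g(t_0-\tfrac\ell2)\Big]\le\frac2\ell\,\Delta_\ell g(t_0)\le4\sigma^p\ell^{p-1}.$$
Averaging over the lines and using Jensen's inequality, we get
$$\Delta_{ta}\phi(\xi)\le4\sigma^pt^2\,\mathbf E\,\ell^{p-2}\le4\sigma^pt^2\big(\mathbf E\,\ell^{-1}\big)^{2-p}.\tag{11}$$

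Let $\Pi$ be the orthogonal projection of $\mathcal X$ along $a$. The projection of $W$ has density proportional to $\ell$, so $\mathbf E\,\ell^{-1}=\operatorname{vol}(\Pi)/\int_\Pi\ell$. Put $\ell_0=(\sigma L^{1/p})^{-1}$. If $\|z\|\le1-1/L$, then (3) gives
$$\min_\pm\|z\pm\ell_0a\|^p\le\|z\|^p+1/L\le1.$$
Thus $\ell\ge\ell_0$ on $(1-1/L)\Pi$. This set occupies a fraction $(1-1/L)^{L-1}\ge1/e$ of $\Pi$, whence $\mathbf E\,\ell^{-1}\le e/\ell_0$. Now (11) yields
$$\Delta_{ta}\phi(\xi)\le4e\sigma^2L^{2/p-1}t^2.$$

We have $\phi(0)\le1$, and $\phi(2\xi)\ge\|2\xi\|^p\ge2$ on $\partial\mathcal X$. Hence $\phi(2\xi)-\phi(0)$ is a $\kappa$-potential with $\kappa=8e\sigma^2L^{2/p-1}$. Since $\sqrt{8e}<4.7$, Theorem 4.1 with $\varepsilon=1/4$ gives the claim. □

*Remark 4.1.* Only the form of the constraints in (1) was used. The results therefore also hold for linear images of the sets above, and for decision rules that depend on prescribed parts of $\xi$.

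## 5. Example: a problem that limits the tightness factor

Consider the following variant of Example 3.1 in [4], with $u\in\mathbf R$ and $v\in\mathbf R^L$:
$$\min_{u,v}\{u:\ u-\xi^Tv\ge0,\ v\ge\xi,\ -v\ge-\xi\}.\tag{12}$$
The optimal value of its AARC$(\rho)$ is $\rho^2\max_{\mathcal X}|\xi|^2$. We compare the Euclidean ball with a smooth body that is elongated in one hidden direction.

**Theorem 5.1.** *Let $J\ge1$, $\nu=L/(2\ln(8J))$, and*
$$s=\begin{cases}\sigma\,(1+\sigma^2/\nu)^{-1/2},&p=2,\ \sigma\ge1,\\[2pt] \frac14\min\{\sigma\nu^{1/p-1/2},\ \nu^{1/2}\},&1\le p<2,\ \sigma\ge2.\end{cases}$$
*Let $1\le\Omega<s$, $\rho=1$, $r=2L$ and $0<\delta<(s^2-\Omega^2)/(L+2)$. No randomized algorithm making at most $J$ membership queries solves the AARC of* (12) *with tightness factor $\Omega$, with probability at least $2/3$, for every $(p,\sigma)$-smooth $\mathcal X$ such that $B\subset\mathcal X\subset\sqrt L\,B$.*

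*Proof.* Put $\gamma=s^2/\nu$. Then $0<\gamma<1$ and $1<s<\sqrt L$. For a unit vector $n$, define
$$E_*(y)=(1-\gamma)|y|^2+(s^2-1+\gamma)(n^Ty)^2,\qquad\|y\|_*^2=\max\{|y|^2,E_*(y)\}.$$
Let $\|\cdot\|$ be the norm dual to $\|\cdot\|_*$, and let $\mathcal X_n$ be its unit ball. Since $|y|\le\|y\|_*\le s|y|$ and $\|y\|_*\ge s|n^Ty|$, we have $B\subset\mathcal X_n\subset sB$ and $sn\in\mathcal X_n$.

*Smoothness.* The ball $B$ is $(p,1)$-smooth for every $p\in[1,2]$. As for $\mathcal X_n$, the function $\frac12\|\cdot\|_*^2$ is a maximum of two functions that are $(1-\gamma)$-strongly convex in the Euclidean norm. Its conjugate $\frac12\|\cdot\|^2$ therefore has a $(1-\gamma)^{-1}$-Lipschitz gradient. Writing $\Delta=\|\xi+a\|^2+\|\xi-a\|^2-2\|\xi\|^2$, we get
$$\Delta\le\frac{2|a|^2}{1-\gamma}\le\frac{2s^2}{1-\gamma}\|a\|^2.\tag{13}$$
For $p=2$ we have $s^2/(1-\gamma)=\sigma^2$, as required.

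Now let $p<2$, so that $\gamma\le1/16$. It suffices to check (3) for $\|\xi\|=1$. Put $t=\|a\|$. By concavity,
$$\tfrac12\big(\|\xi+a\|^p+\|\xi-a\|^p\big)\le(1+\Delta/2)^{p/2}.\tag{14}$$
The quadratic form $E$ dual to $E_*$ satisfies $(1-\gamma)E\le\|\cdot\|^2\le E$. The parallelogram identity for $E$ thus gives $\Delta\le4\gamma+4t^2$.

If $t\ge\sqrt\gamma$, the right-hand side of (14) is at most $(1+4t^2)^{p/2}\le1+2^pt^p\le1+\sigma^pt^p$.

If $t<\sqrt\gamma$, we use that $\Delta$ is convex in $a$ and vanishes at $a=0$. Comparison with the multiple of $a$ of norm $\sqrt\gamma$ gives $\Delta\le8\sqrt\gamma\,t$. Also $\Delta\le4s^2t^2$ by (13). Hence
$$\Delta\le8(s^2t^2)^{p-1}(\sqrt\gamma\,t)^{2-p}=8s^p\nu^{p/2-1}t^p\le2\sigma^pt^p,$$
and the right-hand side of (14) is again at most $1+\sigma^pt^p$. So $\mathcal X_n$ is $(p,\sigma)$-smooth.

*Queries.* If $(n^T\xi)^2\le|\xi|^2/\nu$, then $E_*(\xi)\le|\xi|^2$ and $\|\xi\|_*=|\xi|$. Since $|\xi|^2\le\|\xi\|\,\|\xi\|_*$, it follows that $\|\xi\|=|\xi|$. The oracles of $B$ and $\mathcal X_n$ thus agree at $\xi$. For a uniformly random $n$ and fixed $\xi$, the condition fails with probability at most $2e^{-L/(2\nu)}=1/(4J)$ [1, Lemma 2.2].

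Fix the random choices of the algorithm and run it on $B$. Its queries do not depend on $n$. With probability at least $3/4$ over $n$, the run on $\mathcal X_n$ is therefore identical.

*Outputs.* On $B$, the rule $v=\xi$ with $u=\Omega^2$ is feasible for AARC$(\Omega)$ and has norm at most $r$. A correct output must then have $u\le\Omega^2+\delta$. On $\mathcal X_n$, the constraints at $\xi=sn$, relaxed by $\delta$, force
$$u\ge s^2-\delta(1+s\sqrt L)>\Omega^2+\delta.$$
If the algorithm succeeds on $B$ with probability at least $2/3$, then for some $n$ it fails on $\mathcal X_n$ with probability at least $2/3-1/4>1/3$. □

For $p=2$ and fixed $1\le\Omega<\sigma$, the theorem shows that $e^{cL}$ queries are necessary for large $L$, with $c=c(\sigma,\Omega)>0$. Together with Theorem 3.1, this identifies $\sigma$ as the exact threshold for polynomial-time tightness factors over all $(2,\sigma)$-smooth sets given by a membership oracle. Particular sets with an explicit description may admit smaller factors.

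For $p<2$ and $\sigma\ge2$, apply Theorem 4.4 with the better of the pairs $(p,\sigma)$ and $(1,1)$. This gives the factor $6\min\{\sigma L^{1/p-1/2},L^{1/2}\}$. By Theorem 5.1, it is optimal within $O(\sqrt{\ln L})$ among algorithms whose number of queries is polynomial in $L$.

## Appendix

*Proof of Proposition 2.1.* Let $\Lambda\ge1$ bound $|c|$ and all $|\nabla_xf_i(x,\xi)|$ with $\xi\in\Omega\mathcal X$. Run the central-cut ellipsoid method in the $x$-space, starting from the ball of radius $r+1$. If the current center $x$ lies outside this ball, cut with a hyperplane that keeps the ball. Otherwise apply the test, with tolerance $\delta/2$, to each function $f_i(x,\cdot)+\delta$.

- If all the tests assert nonnegativity, record $x$ and keep the half-space in which the objective is at most its value at $x$.
- Otherwise we have $i$ and $\xi\in\Omega\mathcal X$ with $f_i(x,\xi)\le-\delta/2$. Keep the half-space $\{y:f_i(y,\xi)\ge f_i(x,\xi)\}$.

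If a cut has zero normal, we stop: either $c=0$ and the recorded point is a valid output, or AARC$(\Omega)$ is infeasible.

Let $x^*$ be feasible for AARC$(\Omega)$ with $|x^*|\le r$, and let $B^*$ be the ball of radius $\delta/(4\Lambda)$ around it. We have $f_i\ge-\delta/4$ on $B^*\times\Omega\mathcal X$, so only objective cuts can remove points of $B^*$. After $O\big((\dim x)^2\ln(4\Lambda(r+1)/\delta)\big)$ steps, the ellipsoid has smaller volume than $B^*$. Some objective cut has then removed a point of $B^*$, and the corresponding recorded point has $c^Tu\le c^Tu^*+\delta$.

Return the best recorded point. If no point was recorded, report that no $x^*$ exists. □

*Proof of Lemma 2.3.* Both $\phi$ and $\kappa|\cdot|^2-\phi$ are convex. Hence $\nabla\phi$ exists and is $2\kappa$-Lipschitz. The bounds on $H$ follow from the hypotheses wherever $\nabla\phi$ is differentiable.

Gaussian averaging preserves evenness, convexity and the bound on second differences, and it produces an infinitely differentiable function. The hypothesis at $\xi=0$ gives $0\le\phi(a)\le\kappa|a|^2$, so $\mathbf E\,\phi(\tau G)\le\kappa\tau^2L$. Together with Jensen's inequality, this proves $\phi_\tau\ge\phi-\kappa\tau^2L$. The gradient of $\phi_\tau$ is $2\kappa$-Lipschitz and vanishes at $0$.

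For unit vectors $a_1,a_2,a_3$, differentiation of the Gaussian density gives
$$D^3\phi_\tau(\xi)[a_1,a_2,a_3]=\tau^{-1}\,\mathbf E\big[a_1^TH(\xi+\tau G)a_2\cdot a_3^TG\big],$$
which is at most $2\kappa/\tau$ in absolute value.

Finally, the variance of $\phi(\xi+\tau G)$ is bounded by a polynomial in $\kappa$, $|\xi|$ and $L$. A median of sample means therefore computes $\phi_\tau(\xi)$ with the required accuracy and confidence. □
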